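# Moshpit All-Reduce in the Worst Case: Tight Round Complexity for Every Peer under Adversarial Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

Moshpit All-Reduce averages vectors in groups of at most $M$ peers placed on a virtual grid with $M^d$ cells. On a full grid, it is exact after $d$ rounds. However, the protocol is meant for unreliable devices, and its published convergence rate on an incomplete grid concerns a surrogate that draws fresh random groups. In this work, we determine the worst-case round complexity of the protocol itself. If an adversary may remove any fixed fraction of the peers, then $\Theta(d\log(d/\varepsilon))$ rounds are necessary and sufficient for *every* survivor to obtain the average with relative error $\varepsilon$, uniformly in $M$. The upper bound rests on a dimension-free entropy contraction that holds for two passes over the grid and fails for one. The lower bound comes from a failure pattern that makes the protocol repeatedly record its own state. The same results show that the systematic-scan Gibbs sampler on a dense monotone set mixes in $\Theta(\log d)$ sweeps in the worst case.

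## 1 Introduction

Training on preemptible or volunteer hardware needs an averaging protocol that survives the loss of participants. Ryabinin, Gorbunov, Plokhotnyuk and Pekhimenko [1] proposed Moshpit All-Reduce for this purpose. Peers run all-reduce in small groups, and each peer finds its next group from the indices of the chunks it recently reduced. The rule needs neither a list of live peers nor a global random partition.

The theory of this rule is incomplete. The protocol is exact on a full grid, and on other grids it converges almost surely [1, Theorem 3.1]. The exponential rate in [1, Theorem 3.2] is proved for uniformly random groups, with the expectation that the actual rule is faster still.

However, failures need not be random: whole racks and regions disappear together. Moreover, each worker continues training from its own output, so the error of the worst peer matters. This leads to a basic question: *how many rounds does the protocol need to give every survivor the average, whichever peers are missing?*

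Even a polylogarithmic bound is not evident. For $M=2$, deleting the middle layer of the grid removes a vanishing fraction of the peers and disconnects the rest. Any guarantee must therefore use the way in which chunk indices move the survivors to new cells.

In this work, we answer the question up to constants that depend only on the surviving fraction. Our contributions are the following:

- **Upper bound.** For every set of survivors of constant density, $O(d\log(d/\varepsilon))$ rounds give every peer an $\varepsilon$-accurate average. The guarantee is deterministic. For fixed $d$, it does not grow with the number of peers.
- **Matching lower bound.** This many rounds can be necessary even if only 1% of the peers are missing. For fixed $M$ and $\varepsilon$, the worst case on $N$ peers is $\Theta(\log N\log\log N)$ rounds, whereas random groups need $O(\log N)$.
- **Consequences for sampling.** We settle the systematic-scan counterpart of the Ding–Mossel mixing problem [8] at every fixed density. The main tool is an entropy contraction on sets for which the corresponding log-Sobolev inequality is false.

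## 2 Related Work

### 2.1 Averaging in groups

Group all-reduce is used to tolerate stragglers and failures [1, 2, 3]. Besides the results above, [1, Appendix C.4] bounds the variance of the output for independent random inputs and independent dropouts. That bound does not control the distance to the true average.

Exact finite-time schedules are known for clique gossip [4] and for several sparse time-varying graphs [5, 6]. They are designed for a known, numbered set of participants. Randomized gossip [7] relies on fresh random partners. We study one fixed rule against every possible set of participants.

### 2.2 Random walks on monotone sets

Ding and Mossel [8] asked whether the random-update walk on a monotone subset of $\{0,1\}^d$ of constant density mixes in $O(d\log d)$ steps. Fei and Ferreira Pinto Jr. [9] found the order of its spectral gap, and Chang, Sun and Yu [10] gave a proof by induction over nested sections. Oliveira Santos, Tripathi and Youssef [11] showed that the log-Sobolev analogue is false. Chen [12] then answered the question affirmatively, and an appendix by Peres improved the dependence on the density.

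We borrow two ideas from [12]: a large monotone core on which conditional densities stay bounded below, and a comparison with the unconstrained walk to show that the core is visited. Our basic inequality uses nested sections, as does [10]. The rest of [12] relies on Dirichlet forms, random coordinate subsets and reversibility. For a fixed update order, we use a pair potential localized by stopping times.

### 2.3 Systematic scans

General comparisons between random and fixed update orders lose polynomial factors [13]. Combined with [9], they give a polynomial number of sweeps. Blanca and Rafid [14] obtain $O(\log d)$ sweeps under assumptions that include approximate tensorization of entropy and bounded interaction degree. Neither holds for general dense monotone sets.

Lower bounds also differ. With random updates, the factor $\log d$ comes from coupon collecting and is already present on the full cube. A scan mixes the full cube in one sweep, so a different obstruction is needed.

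## 3 Worst-Case Analysis of Moshpit All-Reduce

This section has three parts:

- Section 3.1 describes the protocol geometrically and states the main theorem;
- Section 3.2 presents the results from which it follows;
- Section 3.3 treats failures that occur during averaging.

### 3.1 The protocol

Let $M\ge2$ and $[M]=\{0,\dots,M-1\}$. In [1, Algorithm 1], each peer has a key in $[M]^{d-1}$, shared initially by at most $M$ peers. Peers with equal keys average their vectors. The members of a group of size $\ell$ receive the chunk indices $0,\dots,\ell-1$. Each then deletes the first entry of its key and appends its chunk index.

Write the initial key as $(x_2,\dots,x_d)$ and give the peers sharing it distinct labels $x_1\in[M]$. The peers now occupy a set $S\subseteq[M]^d$ of $N$ *cells*, with *density* $N/M^d$. The protocol cycles through the directions $i=1,\dots,d$, and a *round* in direction $i$ works as follows:

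1. The peers on each line in direction $i$ form a group and replace their vectors by the group mean.
2. A group of size $\ell$ replaces the $i$-th coordinates of its members by $0,\dots,\ell-1$, in an arbitrary order.

Indeed, the key in this round is $(x_{i+1},\dots,x_d,x_1,\dots,x_{i-1})$. We call one cycle of $d$ rounds a *sweep*. As in Algorithm 1 of [1], rounds are synchronous and peers with the same key find each other.

Let the inputs $\theta_1,\dots,\theta_N$ have mean $\bar\theta$ and diameter $\Delta=\max_{j,j'}\|\theta_j-\theta_{j'}\|$. Define $T_{M,d}(\rho,\varepsilon)$ as the least $t$ such that
$$\max_j\|\theta_j^t-\bar\theta\|\le\varepsilon\Delta$$
after $t$ rounds, for every $S$ of density at least $\rho$, all inputs and all orders of chunk indices. The left-hand side is non-increasing in $t$.

**Theorem 3.1 (Round complexity).** *There is an absolute constant $C$ such that, for all $M\ge2$, $d\ge1$, $\rho\in(0,1]$ and $\varepsilon\in(0,\frac12]$,*
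$$T_{M,d}(\rho,\varepsilon)\le C\,\frac{\log(2/\rho)}{\rho^2}\;d\log\frac{d}{\rho\varepsilon}.$$
*Conversely, for every $\rho\in(0,1)$ there are $c_\rho>0$ and $d_\rho$ such that, for all $M\ge2$, $d\ge d_\rho$ and $\varepsilon\in(0,\frac12]$,*
$$T_{M,d}(\rho,\varepsilon)\ge c_\rho\,d\log\frac d\varepsilon .$$

The proof is assembled in Appendix D. The analysis of Moshpit SGD assumes that averaging reaches a prescribed accuracy [1, Assumption 3.2], and justifies this through random groups. Theorem 3.1 supplies that accuracy for the actual protocol and for each worker separately.

### 3.2 Convergence analysis

#### 3.2.1 Entropy contraction

Suppose that the peers hold nonnegative numbers summing to one, forming a distribution $\nu$. Let $\mathrm{KL}(\nu)=\sum_j\nu_j\log(N\nu_j)$ be its divergence from the uniform distribution.

**Theorem 3.2 (Two sweeps contract entropy).** *Let $S\subseteq[M]^d$ be any set of density $\rho>0$, and let $\nu^t$ be the distribution held after $t$ rounds. Then*
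$$\mathrm{KL}(\nu^{2d})\le(1-\kappa)\,\mathrm{KL}(\nu^0),\qquad \kappa=\frac{\rho^2}{84\log(33/\rho)}.$$

*Proof (sketch, complete in Appendices A and B).* Groups of sizes $\ell$ and $\ell'$ share $\min(\ell,\ell')\ge\ell\ell'/M$ chunk indices. Hence a suitably normalized disagreement between peers with the same indices can decrease only if entropy is produced. Applied once, this fact certifies only a bounded amount of entropy. We cut each cell's coordinates into intervals that carry about $\log(1/\rho)$ units of information, and apply it in all of them simultaneously. This works on a core of well-surrounded cells. The first sweep moves a constant share of the mass from every cell into that core. ∎

One sweep is not enough, as the example of [11] shows. For $M=2$, take all cells whose last $s$ coordinates are not all $1$, together with $x=(0^{d-s},1^s)$. A unit mass at $x$ is alone in its group for $d-s$ rounds. One sweep therefore lowers its divergence $\log N$ by at most $s\log2$.

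A by-product of the proof is that one sweep multiplies the mean squared error by at most $1-\rho$ (Lemma A.4). Thus most peers are accurate after a bounded number of sweeps. For the worst peer, this estimate gives only $O(\log N)$ sweeps at fixed $\rho$ and $\varepsilon$.

#### 3.2.2 Mixing of the systematic scan

A set $A\subseteq[M]^d$ is a *down-set* if $x\in A$ and $y\le x$ coordinatewise imply $y\in A$. The *scan* on $A$ is the Markov chain that resamples coordinates $1,\dots,d$ in turn, each uniformly among the values that keep the state in $A$. Its stationary law is uniform on $A$.

After one sweep of the protocol, the occupied cells form a down-set. From then on, the weights with which a peer combines the vectors are transition probabilities of the scan in the reverse order.

**Theorem 3.3 (Upper bound).** *On any down-set of density $\rho$, from any starting cell, the scan is within total variation distance $\varepsilon\le\frac12$ of uniform after $O\big(\kappa^{-1}\log\frac{d}{\rho\varepsilon}\big)$ sweeps. The implied constant is absolute.*

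**Theorem 3.4 (Lower bound).** *For every $\rho\in(0,1)$ there are $c_\rho>0$ and $d_\rho$ with the following property. For all $M\ge2$ and $d\ge d_\rho$, some down-set in $[M]^d$ of density at least $\rho$ has a starting cell from which the scan is at total variation distance at least $0.9$ from uniform after $\lfloor c_\rho\log d\rfloor$ sweeps.*

*Proof (sketch, complete in Appendix C).* Suppose that the state contains a record of the values in some region of coordinates. While the scan overwrites that region, comparison with the record reveals the position of the scan. The set uses this clock to block selected updates, which writes a record of another region that is smaller by a constant factor. Each sweep erases one record and creates the next, for $\Omega(\log d)$ sweeps. A uniform cell is unlikely to contain any record. ∎

### 3.3 Failures during averaging

Peers may also fail during the run. A *crashed* peer leaves permanently. In an *aborted* group, the members receive their chunk indices but keep their old vectors. An adaptive adversary can isolate a chosen peer by aborting all its groups, so some exceptions are now unavoidable.

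**Corollary 3.5.** *Let the initial set have density at least $\rho$.*

1. *Run the protocol for at least $T_{M,d}(\rho,\varepsilon)$ rounds under adaptive crashes and aborts. Let $f$ count the pairs (peer, round) in which the peer has crashed or its group aborts. Then at most $f/\varepsilon$ survivors are farther than $2\varepsilon\Delta$ from $\bar\theta$.*
2. *Suppose instead that there are no crashes and that each group aborts with probability at most $\zeta$, conditionally on the earlier rounds. Let the chunk indices be assigned in independent uniformly random orders. Then $\mathbb E\,\mathrm{KL}(\nu^{2d})\le(1-(1-\zeta)\kappa)\,\mathrm{KL}(\nu^0)$.*

The proof is in Appendix D.

## 4 Conclusion and future work

We have shown that the chunk-index rule tolerates the adversarial loss of any fixed fraction of peers, and that the worst-case cost of serving every survivor is $\Theta(d\log(d/\varepsilon))$ rounds.

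We have not determined the optimal dependence on $\rho$, and we have not optimized constants. The slow failure patterns are highly structured and need large $d$, so they say little about typical deployments. It would be interesting to know whether a random order of directions in each sweep removes the factor $\log d$.

# Supplementary Material

## A Basic Facts and Auxiliary Results

**Notation.** Logarithms are natural, $u_+=\max(u,0)$, and $\mu$ is the uniform measure on $[M]^d$. We write $x_{\le i}=(x_1,\dots,x_i)$ and $x_{>i}=(x_{i+1},\dots,x_d)$.

Group members hold equal values after averaging. Hence neither the occupied set nor the value in a given cell depends on the order of chunk indices.

### A.1 Compression and the token

The first lemma is the standard property of coordinate compressions.

**Lemma A.1.** *After one sweep the occupied set is a down-set. A down-set is unchanged by every round.*

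*Proof.* A round in direction $i$ makes the set closed under decreasing $x_i$, and leaves it unchanged if it already was. Suppose that the set was closed under decreasing $x_j$, where $j\ne i$. Then the sizes of the groups are non-increasing in $x_j$, so the new set is also closed under decreasing $x_j$. ∎

When the values form a distribution, they are the law of a *token* that moves in each round to a uniformly random member of its group. In a group of size $\ell$, we generate its new coordinate as $\lfloor\ell\omega\rfloor$, using a fresh uniform $\omega\in[0,1)$. On a down-set, the token performs the scan.

**Lemma A.2 (Domination).** *Condition on the token's past. Any non-increasing function of the coordinates produced in the next $i\le d$ rounds has expectation at least its average over $[M]^i$.*

*Proof.* We have $\lfloor\ell\omega\rfloor\le\lfloor M\omega\rfloor$, and the latter variables are independent and uniform. ∎

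### A.2 The pair potential

For a convex function $\Phi$ and a set $P$ of peers with scalar values $u_j$, define
$$\psi(u,v)=\Phi(u)+\Phi(v)-2\Phi\Big(\frac{u+v}2\Big)\ge0,\qquad\Psi(P)=\sum_{j,j'\in P}\psi(u_j,u_{j'}).$$
The sum is over ordered pairs. The *production* of a group is the decrease of $\sum\Phi(u_j)$ over its members when it averages. It is nonnegative by Jensen's inequality.

**Lemma A.3 (One round).** *Let $P$ be a union of groups of one round, with total production $D(P)$. Let $P^{(c)}$ consist of its members that receive chunk index $c$, and let $\Psi'$ denote the potential after the round. Then*
$$\Psi(P)\le2|P|\,D(P)+M\sum_{c\in[M]}\Psi'(P^{(c)}).$$
*For $\Phi(u)=u^2$, the factor $2$ can be omitted.*

*Proof.* We have $\Psi(P)=2|P|\sum_j\Phi(u_j)-2\sum_{j,j'}\Phi(\frac{u_j+u_{j'}}2)$. By Jensen's inequality on each ordered pair of groups, averaging does not increase the last sum. Thus $\Psi(P)-\Psi'(P)\le2|P|D(P)$. For $\Phi(u)=u^2$, we have $\Psi(P)=|P|\sum u_j^2-(\sum u_j)^2$, so the difference equals $|P|D(P)$.

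Let group $g$ have size $\ell_g$ and mean $\bar u_g$. Since $\ell_g\le M$,
$$\Psi'(P)=\sum_{g,g'}\ell_g\ell_{g'}\,\psi(\bar u_g,\bar u_{g'})\le M\sum_{g,g'}\min(\ell_g,\ell_{g'})\,\psi(\bar u_g,\bar u_{g'})=M\sum_c\Psi'(P^{(c)}).\qquad∎$$

**Lemma A.4 (One sweep).** *For any initial set $S$ of density $\rho$, the total production $D$ of one sweep satisfies $2D\ge M^{-d}\Psi(S)$. Moreover, one sweep multiplies $\sum_j(u_j-\bar u)^2$ by at most $1-\rho$.*

*Proof.* For $y\in[M]^i$, let $P_y$ be the set of peers whose first $i$ chunk indices are $y$. It has at most $M^{d-i}$ members, and for $i<d$ it is a union of groups of round $i+1$. Put $Q_i=M^{i-d}\sum_y\Psi(P_y)$, evaluated after round $i$.

By Lemma A.3, $Q_i-Q_{i+1}$ is at most twice the production of round $i+1$. Since $Q_0=M^{-d}\Psi(S)$ and $Q_d=0$, the first claim follows. For $\Phi(u)=u^2$, the factor $2$ is absent and $\Psi(S)=N\sum_j(u_j-\bar u)^2$. ∎

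## B Proofs of the Upper Bounds

In this appendix $\Phi(u)=u\log u$, so the total production of a round is the decrease of $\mathrm{KL}$. The function
$$\psi(u,v)=u\log\frac{2u}{u+v}+v\log\frac{2v}{u+v}$$
is homogeneous of degree one and convex in $v$. Pinsker's inequality on two points, and Gibbs' inequality with the distribution $(\frac34,\frac14)$, give
$$\psi(u,v)\ge\frac{(u-v)^2}{2(u+v)},\qquad\psi(u,v)\ge u\log\tfrac32-v\log2\ge\tfrac25(u-2v).\tag{1}$$
We set $\Lambda=12/\rho$ and $L=1+\log\Lambda\le\log(33/\rho)$.

### B.1 Moderate densities

**Lemma B.1.** *Let $X$ have law $\nu$ on any set of density $\rho$, and let $D$ be the production of one sweep. Then*
$$\mathrm{KL}(\nu)\le\frac{12L}\rho D+\mathbb E\big(\log(N\nu(X))-L\big)_+.$$

*Proof.* Write $g_j=N\nu_j$. Lemma A.4, convexity, homogeneity and (1) yield
$$2D\ge M^{-d}\sum_j\psi(g_j,1)\ge\frac\rho{2N}\sum_j\frac{(g_j-1)^2}{g_j+1}.$$
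Also $\mathrm{KL}(\nu)=\frac1N\sum_j(g_j\log g_j-g_j+1)$. It therefore suffices to check that
$$g\log g-g+1\le3L\,\frac{(g-1)^2}{g+1}+g(\log g-L)_+ .$$
For $g\le3$, the left side is at most $(g-1)^2$, and $g+1\le4\le3L$. For $g\ge3$, it is at most $gL+g(\log g-L)_+$, and $g\le3(g-1)^2/(g+1)$. ∎

### B.2 Large densities on the core

Fix a down-set $A$ of density $\rho$ and a token $X$ with law $\nu$ on $A$. Let $Y$ be its cell after one sweep, and let $D$ be the production of that sweep. After round $i$, the value in the cell $(y,x_{>i})$ is $\mathbb P(Y_{\le i}=y,\,X_{>i}=x_{>i})$.

For a string $\sigma$ of length $|\sigma|\le d$, define
$$\nu(\sigma)=\mathbb P(X\text{ ends with }\sigma),\qquad G(\sigma)=M^{|\sigma|}\nu(\sigma),\qquad r(\sigma)=\mu(A\mid x\text{ ends with }\sigma).$$
Following [12, Lemma 3.1], but with a fixed order, define the *core*
$$\mathcal C=\{x\in[M]^d:\ r(x_{>i})\ge\rho/2\text{ for }0\le i\le d\}.$$

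**Lemma B.2.** *The core is a down-set, and $\mu(\mathcal C)\ge\rho/2$.*

*Proof.* Each function $r(x_{>i})$ is non-increasing. Partition the complement of $\mathcal C$ according to the shortest suffix with $r<\rho/2$. The set $A$ has relative density below $\rho/2$ in each part, so $\mu(A\setminus\mathcal C)\le\rho/2$. ∎

We next define *checkpoints* recursively. The empty string is a checkpoint. A *child* of a checkpoint $\sigma$ is a string $\tau$ ending with $\sigma$ such that $G(\tau)\ge\Lambda G(\sigma)$, while no proper suffix of $\tau$ ending with $\sigma$ satisfies this inequality. Every child is a checkpoint.

No child of $\sigma$ is a suffix of another. Hence the checkpoints among the suffixes of any string form a chain, in which each is a child of the preceding one. The definition also gives
$$M^{|\sigma|-|\tau|}\nu(\sigma)\le\frac{\nu(\tau)}\Lambda,\qquad\sum_{\tau\text{ child of }\sigma}M^{|\sigma|-|\tau|}\le\frac1\Lambda.\tag{2}$$
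Let $J(x)$ be the number of nonempty checkpoints among the suffixes of $x$.

**Lemma B.3 (Each checkpoint produces entropy).** $D\ge\frac\rho{20}\,\mathbb E[\mathbf 1_{\mathcal C}(X)J(X)]$.

*Proof.* The members of a group in round $i$ share the suffix $x_{>i}$. Assign the group to the longest checkpoint that is a suffix of $x_{>i}$, possibly $x_{>i}$ itself. Let $D_\sigma$ be the total production of the groups assigned to $\sigma$, so that $D=\sum_\sigma D_\sigma$. It suffices to prove
$$D_\sigma\ge\frac\rho{20}\sum_{\tau\text{ child of }\sigma}\nu(\tau)\qquad\text{whenever }r(\sigma)\ge\rho/2.\tag{3}$$
Fix such a $\sigma$ and put $b=d-|\sigma|$. If $b=0$ there are no children, so assume $b\ge1$.

*A localized potential.* For $0\le i<b$ and $y\in[M]^i$, let $P_y$ be the set of peers whose first $i$ chunk indices are $y$ and whose group in round $i+1$ is assigned to $\sigma$. It is a union of groups of that round, and $|P_y|\le M^{b-i}$.

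Call a peer *new at time $i$* if after round $i$ it occupies a cell $(y,\tau)$, where $\tau$ is a child of $\sigma$ of length $d-i$. Such a peer belongs to $P_y$. If $i\ge1$, its group in round $i$ was assigned to $\tau$ and not to $\sigma$. Using the values after round $i$, put
$$Q_i=M^{i-b}\sum_y\Psi(P_y),\qquad\Gamma_i=M^{i-b}\sum_y\ \sum_{j\in P_y\text{ new}}\ \sum_{j'\in P_y}\psi(u_j,u_{j'}),$$
and set $Q_b=\Gamma_b=0$.

If $i+1<b$, then $P_y^{(c)}$ is contained in $P_{yc}$ and contains no peer that is new at time $i+1$. If $i+1=b$, it has at most one member. Lemma A.3 therefore gives
$$Q_i\le2\sum_yD(P_y)+Q_{i+1}-\Gamma_{i+1}.$$
Summing over $i$ and using $\Gamma_0\le Q_0$, we obtain
$$2D_\sigma\ge\sum_{i<b}\Gamma_i.\tag{4}$$

*The contribution of new peers.* Fix a child $\tau$ of length $d-i$, and let $u_y=\mathbb P(Y_{\le i}=y,X_{>i}=\tau)$. The values in $P_y$ sum to at most $v_y=\mathbb P(Y_{\le i}=y,X_{>b}=\sigma)$. By (1), the contribution of $\tau$ to $\Gamma_i$ is at least
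$$\frac25\sum_y\Big(u_y\,M^{i-b}|P_y|-2M^{i-b}v_y\Big).\tag{5}$$
We may include those $y$ for which $(y,\tau)$ is vacant, because then $u_y=0$ and the term is nonpositive. By (2),
$$\sum_yM^{i-b}v_y=M^{i-b}\nu(\sigma)\le\nu(\tau)/\Lambda.$$

Let $h(y)$ be the density of $A$ among the cells that begin with $y$ and end with $\sigma$. An occupied cell of this form is missing from $P_y$ only if it ends with a child of $\sigma$ of length less than $d-i$. So (2) gives $M^{i-b}|P_y|\ge h(y)-1/\Lambda$. The function $h$ is non-increasing and has average $r(\sigma)$. Lemma A.2, applied conditionally on $X$, yields $\sum_yu_yh(y)\ge\nu(\tau)r(\sigma)$.

Thus (5) is at least $\frac25(r(\sigma)-3/\Lambda)\nu(\tau)\ge\frac\rho{10}\nu(\tau)$. Together with (4), this proves (3). ∎

When $M$ is large, a single coordinate can increase $G$ by much more than a factor $\Lambda$. We measure the excess by
$$\xi_i=\Big(\log\frac{G(X_{>i-1})}{\Lambda\,G(X_{>i})}\Big)_+ .$$

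**Lemma B.4 (Large jumps produce entropy).** $D\ge\frac\rho3\,\mathbb E\big[\mathbf 1_{\mathcal C}(X)\sum_i\xi_i\big]$.

*Proof.* Fix $i$ and condition on $X_{>i}=\sigma$, where $\nu(\sigma)>0$ and $r(\sigma)\ge\rho/2$. Let $p_c$ be the conditional probability that $X_i=c$. Then $\xi_i=\xi(X_i)$, where $\xi(c)=(\log(Mp_c/\Lambda))_+$, and
$$\frac1M\sum_c(e^{\xi(c)}-1)\le\frac1M\sum_c\xi(c)e^{\xi(c)}=\frac{\mathbb E[\xi_i\mid\sigma]}\Lambda.$$

Consider the group in round $i$ with prefix $y$, suffix $\sigma$ and size $\ell(y)$. Its production is its mass times the divergence of the conditional law of $X_i$ from the uniform law on $\{0,\dots,\ell(y)-1\}$. Put $t=\ell(y)/M\le1$. The variational formula for the divergence, followed by $\log w\le w-1$ and $e^{t\xi}-1\le t(e^\xi-1)$, bounds this divergence below by
$$t\,\mathbb E[\xi_i\mid y,\sigma]-\frac1{\ell(y)}\sum_{c<\ell(y)}(e^{t\xi(c)}-1)\ \ge\ \frac{\ell(y)}M\,\mathbb E[\xi_i\mid y,\sigma]-\frac{\mathbb E[\xi_i\mid\sigma]}\Lambda.$$

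The function $\ell(y)/M$ is non-increasing with average $r(\sigma)$. Average over $y=Y_{\le i-1}$ and apply Lemma A.2 conditionally on $X$. The groups with suffix $\sigma$ produce at least $\nu(\sigma)(r(\sigma)-1/\Lambda)\,\mathbb E[\xi_i\mid\sigma]$ in round $i$. Since $r(\sigma)-1/\Lambda\ge\rho/3$, summing over $i$ and $\sigma$ proves the lemma. ∎

**Lemma B.5.** $\mathbb E\big[\mathbf 1_{\mathcal C}(X)\,(\log(N\nu(X))-\log\Lambda)_+\big]\le42LD/\rho$.

*Proof.* Let $\sigma$ and $\tau=X_{>i-1}$ be consecutive checkpoints of $X$. By minimality, $G(X_{>i})<\Lambda G(\sigma)$, so $\log(G(\tau)/G(\sigma))\le2\log\Lambda+\xi_i$. After the last checkpoint, $G$ grows by a factor less than $\Lambda$. Therefore
$$\log(N\nu(X))\le\log G(X)\le(2J(X)+1)\log\Lambda+\sum_i\xi_i.$$
Lemmas B.3 and B.4 now give the bound $(40\log\Lambda+3)D/\rho\le42LD/\rho$. ∎

### B.3 Proof of Theorem 3.2

Let $X'$ be the token's initial cell and $X$ its cell after the first sweep. Let $D_1$ and $D_2$ be the productions of the two sweeps. Put
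$$Z=\log\frac{\nu^0(X')}{\nu^d(X)},\qquad\widetilde Z=Z+e^{-Z}-1\ge0.$$
We have $\mathbb EZ=D_1$. The transition matrix from $X'$ to $X$ is doubly stochastic, so
$$\mathbb Ee^{-Z}\le\sum_{x',x}\mathbb P(X=x\mid X'=x')\,\nu^d(x)=1.$$
Hence $\mathbb E\widetilde Z\le D_1$. Since $Z\le1+\widetilde Z$,
$$\big(\log(N\nu^0(X'))-L\big)_+\le\big(\log(N\nu^d(X))-\log\Lambda\big)_++\widetilde Z.$$

By Lemma A.1, the second sweep runs on a down-set. Let $\mathcal C$ be its core. Lemmas A.2 and B.2 give $\mathbb P(X\in\mathcal C\mid X')\ge\rho/2$. Multiply the last display by $\mathbf 1_{\mathcal C}(X)$, take expectations, and apply Lemma B.5:
$$\frac\rho2\,\mathbb E\big(\log(N\nu^0(X'))-L\big)_+\le\frac{42L}\rho D_2+D_1.$$
Finally, Lemma B.1 yields
$$\mathrm{KL}(\nu^0)\le\frac{12L+2}\rho D_1+\frac{84L}{\rho^2}D_2\le\frac{D_1+D_2}\kappa.$$
This is the claim, since $D_1+D_2=\mathrm{KL}(\nu^0)-\mathrm{KL}(\nu^{2d})$. ∎

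### B.4 Proof of Theorem 3.3

The initial divergence is $\log N$. We first reduce it, on an event of high probability, to a quantity that does not depend on $M$. Let $\ell_{i,s}$ be the size of the token's group in round $i$ of sweep $s$, and set
$$k=1+\Big\lceil\frac2\rho\log\frac{4d}\varepsilon\Big\rceil,\qquad\eta=\frac\varepsilon{4dk}.$$

The number of occupied cells on a line in direction $i$ is a non-increasing function of the other coordinates, with average $\rho M$. All those coordinates are resampled between two updates of coordinate $i$. By Lemma A.2, for $s\ge2$ the expectation of $\ell_{i,s}$ is at least $\rho M$, conditionally on the past through round $i$ of sweep $s-1$. Hence $\ell_{i,s}\ge\rho M/2$ with conditional probability at least $\rho/2$. Except with probability $de^{-\rho(k-1)/2}\le\varepsilon/4$, every $i$ has such a sweep $s\le k$.

Since the state space is a down-set, $\ell_{i,s+1}\ge\lfloor\omega\ell_{i,s}\rfloor+1>\omega\ell_{i,s}$, where $\omega$ is the uniform variable used in round $i$ of sweep $s$. Except with probability $\varepsilon/4$, the first $dk$ uniform variables are all at least $\eta$. Thus the event
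$$E=\{\ell_{i,k}\ge\rho\eta^kM/2\text{ for all }i\}$$
has probability at least $1-\varepsilon/2$.

Given the cell at the start of sweep $k$, the cell at its end determines the whole path, which has probability $\prod_i\ell_{i,k}^{-1}$. Conditionally on $E$, each cell therefore has probability at most $2\,(2/(\rho\eta^kM))^d$. The divergence of this conditional law is at most
$$H=\log2+d\log\frac2{\rho\eta^k}\le\Big(\frac d{\rho\varepsilon}\Big)^{O(1)}.$$
Run $2j$ further sweeps. By the Markov property, Theorem 3.2 and Pinsker's inequality, the total variation distance is at most $\varepsilon/2+\sqrt{He^{-\kappa j}/2}$. The choice $j=\lceil\kappa^{-1}\log(2H/\varepsilon^2)\rceil$ finishes the proof. ∎

## C Proof of Theorem 3.4

Fix $\rho\in(0,1)$. Constants in this appendix depend only on $\rho$.

### C.1 Reduction to bits

Map $x\in[M]$ to the bit $\mathbf 1\{x\ge\lceil M/2\rceil\}$. A uniform $x$ gives $0$ with probability $p\in[\frac12,\frac23]$. Put $q=1-p$. From now on, random bits are independent with this law.

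The preimage of a down-set $A\subseteq\{0,1\}^d$ is a down-set in $[M]^d$ whose density is the probability of $A$. The scan on the preimage projects to the following chain. Each coordinate in turn receives a random bit as its *proposal*. The proposal is accepted unless the resulting state lies outside $A$. In that case we call it *refused*: the proposal was $1$, and the bit stays $0$.

It suffices to construct a slow chain of this kind. We take $A=U\cup B$, where $U$ and $B$ are down-sets that depend on disjoint sets of bits. The *gate* $U$ provides the density, and $B$ writes the records.

### C.2 The gate

The gate is a variant of Talagrand's random monotone formula [15]. It depends on $n$ *blocks*. Each block consists of $n^8$ *tribes*, and each tribe consists of $h=O(\log n)$ consecutive bits. We choose $h$ so that $\lambda=n^8p^h\in[n^3,2n^3]$. A block is *typical* if its number of all-zero tribes is within $\lambda/n$ of $\lambda$.

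**Lemma C.1.** *There is $\gamma>0$ such that, for all large $n$, some down-set $U$ has the following properties.*

1. *It has probability at least $\rho$ and contains a point whose blocks are all typical.*
2. *If all blocks but one are fixed and typical, and the remaining block is random, then $U$ has probability in $[\gamma,1-\gamma]$.*
3. *If one block is scanned subject to staying in $U$, the result differs from the proposals in at most one tribe.*

*Proof.* Choose $\beta\ge4$ with $e^{-\beta/4}<1-\rho$. Select each $n$-tuple of tribes, one from every block, independently with probability $\beta\lambda^{-n}$. Let $U$ be the event that some selected tuple consists of all-zero tribes. With all blocks but one fixed, $U$ says that some tribe in a certain set $\mathcal R$ of tribes of the remaining block is all zero.

Suppose that the fixed blocks are typical. The product of their numbers of all-zero tribes lies in $[\lambda^{n-1}/e,\,e\lambda^{n-1}]$. For large $n$, each tribe of the remaining block thus belongs to $\mathcal R$ independently, with probability in $[\beta/(3\lambda),3\beta/\lambda]$. By Chernoff's bound, $|\mathcal R|p^h\in[\beta/4,4\beta]$ except with probability $e^{-\Omega(n^5)}$.

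There are at most $n(n^8+1)^{2\lambda n}=e^{O(n^4\log n)}$ choices of the remaining block and of the sets of all-zero tribes in the others. So one selection works for all of them. For that selection, the probability that $U$ fails is
$$(1-p^h)^{|\mathcal R|}\in[e^{-8\beta},e^{-\beta/4}].$$
This proves property 2 with $\gamma=e^{-8\beta}$. Random blocks are all typical with probability $1-o(1)$, which gives property 1.

For property 3, a refusal occurs only inside a tribe that is the sole all-zero tribe of $\mathcal R$. That tribe remains zero throughout its scan, after which no proposal in the block is refused. ∎

### C.3 Clocks and records

Set $\delta=\gamma^2/400$. Let $C_1\ge24/\delta^2$ be an integer constant, to be fixed in Lemma C.2, and put $C_0=2(3+\lceil4/\delta\rceil C_1)$. For a large integer $m$, let
$$K=\lfloor\log_{C_0}m\rfloor,\qquad m_k=C_0^{K-k}m\in[m,m^2]\quad(0\le k\le K).$$

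**Layout.** The scan visits regions $R_K,R_{K-1},\dots,R_0$, in this order. Region $R_k$ has *sites* $j=1,\dots,m_k$. In scan order, site $j$ consists of a gate block, a pair of *clock bits* $W^k_j\in\{0,1\}^2$, a second gate block, and a *signal bit* $z^k_j$. The gate $U$ is built on all $n=2\sum_km_k\le4m^2$ blocks. The string $z^k$ will record the string $W^{k+1}$.

**Tests.** Fix $k<K$ and write $m'=m_{k+1}$. For a word $a\in(\{0,1\}^2)^{m'}$, its weight $|a|$ is its number of ones. A weight $s$ is *admissible* if $|s-2qm'|\le m'^{2/3}$, and a word is admissible if its weight is. We choose two families of sets of sites in $R_k$, called *tests*.

- For each admissible weight $s$, a *weight test* $I_s$ of size $\lfloor m'^{1/3}\rfloor$. These sets are disjoint and lie among the first $3m'$ sites.
- For each admissible word $a$, a *word test* $I_a$ of size $C_1m'$. These sets lie among the next $\lceil4/\delta\rceil C_1m'$ sites, and any two share at most $\delta C_1m'/2$ sites.

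The word tests form a design in the sense of [16]. To obtain them, split their sites into $C_1m'$ equal bins and let every word pick a random site in each bin. By Hoeffding's inequality, a given pair overlaps too much with probability at most $e^{-\delta^2C_1m'/8}\le e^{-3m'}$. There are fewer than $16^{m'}$ pairs, so a valid choice exists.

All tests lie in the first half of $R_k$. We say that $z^k$ *passes* a test $I$ of its region if it has at least $(p+\delta)|I|$ zeros in $I$.

**The set $B$.** For $1\le k<K$ and $j\le m_k/2$, call $(k,j)$ a *witness* if some admissible word $a$ satisfies the following three conditions.

- **Record:** $z^{k-1}$ passes $I_a$.
- **Clock:** $a_j=01$, $W_j^k\le10$, and $W_i^k\le a_i$ for all $i>j$. Inequalities are bitwise.
- **Write:** either $j\in I_s$ and $|W^{k+1}|+z_j^k\le s$ for some admissible weight $s$; or $z^k_j=0$ and $j\in I_{a'}$ for some admissible word $a'\ge W^{k+1}$ such that $z^k$ passes $I_{|a'|}$.

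Let $B$ be the set of states with a witness. Changing ones to zeros preserves each witness, so $A=U\cup B$ is a down-set of probability at least $\rho$. Recording the weight first lets a monotone condition identify a word exactly, as in Berger's code [17].

**Initial state.** Fix the gate bits at a point of $U$ with typical blocks. Give all clock and signal bits random values, called their proposals in sweep $0$. For $1\le k\le K$, let $a^k$ denote the proposal for $W^k$ in sweep $k-1$. If $a^1$ is admissible, overwrite $z^0$ with zeros on $I_{a^1}$.

### C.4 Likely events

A *hybrid* for $z^k$ consists of a prefix of its proposals in some sweep, followed by the remaining proposals from the preceding sweep. Either part may be empty. For $1\le k<K$, a site $j$ of $R_k$ *fires* if the following hold.

- **(F1)** Its clock and signal proposals in sweep $k-1$ are $01$ and $0$.
- **(F2)** Its clock and signal proposals in sweep $k$ are $10$ and $1$.
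- **(F3)** When sweep $k$ reaches its first gate block, replacing that block by its proposals would give a point in $U$. When it reaches the second, the same replacement would give a point outside $U$.

**Lemma C.2.** *If $C_1$ is large enough, then with probability $1-o(1)$ as $m\to\infty$ the following hold through sweep $K-1$.*

1. *Every gate block is typical after each of its scans.*
2. *The words $a^1,\dots,a^K$ are admissible.*
3. *In every test $I$, the number of zeros of every hybrid for that region differs from $p|I|$ by less than $\delta|I|/2$.*
4. *For $1\le k<K$, at least $2\delta|I|$ sites fire in every test $I$ of $R_k$, and some site in the second half of $R_k$ fires.*

*Proof.* The scan of a gate block is unconstrained if $B$ holds, and is constrained to $U$ otherwise. By Lemma C.1, its new number of all-zero tribes is within one of a binomial variable with mean $\lambda$. So item 1 fails with probability at most $Kne^{-\Omega(n)}$. By Hoeffding's inequality, item 2 fails with probability at most $2Ke^{-m^{1/3}}$.

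For item 4, regard each requirement in (F3) as satisfied if some block is atypical at that time. This changes nothing when item 1 holds. Condition (F1) holds independently at different sites with probability $p^2q$, and is determined before sweep $k$. Given everything before a site is reached in sweep $k$, conditions (F2) and (F3) hold with probability at least $\gamma^2pq^2$, by Lemma C.1. Moreover,
$$\gamma^2(pq)^3\ge\gamma^2(2/9)^3\ge4\delta.$$
Apply Hoeffding's inequality to (F1), and then Azuma's inequality to the sites that satisfy it, each time losing a factor $3/4$. A fixed set $I$ has fewer than $2\delta|I|$ firing sites with probability at most $2e^{-c|I|}$, where $c>0$ depends only on $\gamma$. After decreasing $c$, the same bound covers item 3 for one test and one hybrid.

Choose $C_1\ge2/c$. A region has at most $4^{m'}$ word tests, each with $e^{-c|I|}\le e^{-2m'}$. There are polynomially many weight tests, regions and hybrids in $m$, and each weight test has size at least $\lfloor m^{1/3}\rfloor$. A union bound completes the proof. ∎

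Item 3 and the bound on overlaps have the following consequence.

**(∗)** *A hybrid passes no test. A string that differs from a hybrid only on $I_{|a|}\cup I_a$ passes no test other than $I_{|a|}$ and $I_a$.*

### C.5 Each sweep writes the next record

**Lemma C.3.** *On the event of Lemma C.2, the following hold after sweep $k$, for $0\le k<K$. All clock and signal bits outside $R_k$ equal their proposals in sweep $k$. The string $z^k$ differs from its proposals only on $I_{|a^{k+1}|}\cup I_{a^{k+1}}$, and it passes $I_{a^{k+1}}$.*

*Proof.* The case $k=0$ holds by construction. Let $k\ge1$, assume the statement for $k-1$, and write $a=a^k$ and $b=a^{k+1}$. At the start of sweep $k$, we have $W^k=a$, and $z^{k-1}$ passes $I_a$.

A clock or signal proposal can be refused only if $U$ fails, in which case the current state has a witness. Note also that a witness $(l,j)$ with word $w$ requires $W^l_j\ne w_j$, because $01\not\le10$.

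*Before $R_k$.* As long as no clock or signal proposal has been refused in this sweep, (∗) shows that every witness must have level $k$ and word $a$. Since $W^k=a$, there is none. Thus no such refusal occurs, and the scan enters $R_k$ with $W^{k+1}=b$.

*Inside $R_k$: signal refusals lie in $I_{|b|}\cup I_b$.* Suppose this is true so far. By (∗), $z^k$ can pass only these two tests. There is no witness of level $k+1$, since $W^{k+1}=b$. Every witness is therefore $(k,i)$ with word $a$, and the scan has already reached site $i$.

If the proposal for $z^k_j$ is refused, then setting $z^k_j=1$ destroys a witness $(k,i)$ with $i\le j$. Weight tests precede word tests, so the write condition of $(k,i)$ involves no signal bit after $z^k_i$. Hence $i=j$.

If $j\in I_s$, then $|b|\le s<|b|+1$, so $s=|b|$. Otherwise $j\in I_{a'}$ for some $a'\ge b$ such that $z^k$ passes $I_{|a'|}$. Then $|a'|=|b|$, so $a'=b$. In both cases $j\in I_{|b|}\cup I_b$.

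*Inside $R_k$: the record is written.* Let $j$ be a firing site. By (F1) and the induction hypothesis, $a_j=01$ and the old value of $z_j^k$ is $0$. After its first gate block, $U$ holds. Indeed, if $B$ holds then the block takes its proposals and (F3) applies, and otherwise $U$ must hold. So the clock proposal is accepted, and
$$W^k_j=10\not\le a_j.\tag{6}$$
This excludes every witness $(k,i)$ with $i<j$.

Now suppose that $j\in I_{|b|}$. Then $(k,j)$ is a witness, and it is the only one. The second gate block therefore takes its proposals, and $U$ fails by (F3). Setting $z^k_j=1$ would destroy the only witness, so the proposal $1$ is refused.

By items 3 and 4 of Lemma C.2, the fraction of zeros of $z^k$ in $I_{|b|}$ ends up above $p-\delta/2+2\delta$. Hence $z^k$ passes $I_{|b|}$ before the scan reaches the word tests. The same argument now applies to the firing sites of $I_b$, using the second form of the write condition with $a'=b$. So $z^k$ passes $I_b$.

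*After $R_k$.* As long as no further clock or signal proposal has been refused, (∗) leaves only witnesses of level $k$ with word $a$ and of level $k+1$ with word $b$. The former are excluded by (6) at a firing site in the second half of $R_k$. The latter are excluded by $W^{k+1}=b$. Thus no further clock or signal proposal is refused, which completes the induction. ∎

### C.6 Conclusion of the proof

Let $F$ be the set of states in which some $z^k$ passes a test. By Lemmas C.2 and C.3, the chain is in $F$ after $K-1$ sweeps with probability $1-o(1)$. The same is then true for some deterministic initial state.

The union bound in Lemma C.2 shows that random bits lie in $F$ with probability $o(1)$. Since $A$ has probability at least $\rho$, the stationary probability of $F$ is also $o(1)$. The total variation distance is therefore $1-o(1)$ after $K-1$ sweeps, and hence at all earlier times.

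The construction uses $O(n^9\log n)\le m^{19}$ bits for large $m$. Given a large $d$, take $m=\lfloor d^{1/19}\rfloor$ and pad with unconstrained coordinates. Then $K-1\ge c_\rho\log d$. All estimates are uniform in $p\in[\frac12,\frac23]$, and thus in $M$. ∎

## D Proofs of Theorem 3.1 and Corollary 3.5

### D.1 Proof of Theorem 3.1

On a down-set, let $\mathsf A_i$ be the operator that averages over the occupied cells of each line in direction $i$. If the values are given by a function $\varphi$ of the cell, then after $k$ sweeps the cell $x$ holds
$$\big((\mathsf A_d\cdots\mathsf A_1)^k\varphi\big)(x)=\mathbb E_x\,\varphi(X^{(k)}).\tag{7}$$
Here $X^{(k)}$ is the state after $k$ sweeps of the scan in the order $d,\dots,1$. Theorems 3.3 and 3.4 apply to this order after reversing the coordinates.

*Upper bound.* After one sweep, the peers occupy a down-set. Their vectors still have mean $\bar\theta$ and diameter at most $\Delta$. By (7), the error in any cell after $k$ further sweeps is at most $\Delta$ times the total variation distance of $X^{(k)}$ from uniform. Theorem 3.3 gives the claim, since $\kappa$ increases with the density.

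*Lower bound.* Take the set from Theorem 3.4, with coordinates reversed. As the input, use the indicator of an event that attains the total variation distance. By (7), some peer has error at least $0.9$ after $\lfloor c_\rho\log d\rfloor$ sweeps. So $T_{M,d}(\rho,\varepsilon)=\Omega_\rho(d\log d)$.

For the dependence on $\varepsilon$, use the bits of Section C.1. Choose $s$ with $4^{-s}\le1-\rho$, and let $\alpha=q^s\in[3^{-s},2^{-s}]$. Let $E_1$ be the event that the first $s$ bits are all $1$, and $E_2$ the same event for the next $s$ bits. The complement of $E_1\cap E_2$ is a down-set of density $1-\alpha^2\ge\rho$.

On this set, the first $s$ rounds of a sweep map $\mathbf 1_{E_1}$ to $\alpha(1-\mathbf 1_{E_2})$. The next $s$ rounds map $\mathbf 1_{E_2}$ to $\alpha(1-\mathbf 1_{E_1})$, and the remaining rounds leave this function unchanged. Starting from $\mathbf 1_{E_1}$, the values after $k$ sweeps thus have diameter $\alpha^{2k}$, so some error is at least $9^{-sk}/2$. Hence $T_{M,d}(\rho,\varepsilon)\ge d\,\big(\log\frac1{2\varepsilon}\big/(s\log9)-1\big)$. The larger of the two lower bounds is $\Omega_\rho(d\log(d/\varepsilon))$. ∎

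### D.2 Proof of Corollary 3.5

*Part 1.* Given the actual run, define a reference run in which no group aborts and crashed peers keep participating. Live peers take the same chunk indices as in the actual run, and crashed peers take the remaining, largest ones. Live peers then occupy the same cells in both runs. By the definition of $T_{M,d}$, every final reference vector $\theta_j^*$ is within $\varepsilon\Delta$ of $\bar\theta$.

All vectors in both runs lie in the convex hull of the inputs. Consider the sum of $\|\theta_j-\theta_j^*\|$ over live peers. An aborted group with $\ell$ live members increases it by at most $\ell\Delta$. In any other group with $\ell$ live and $g$ crashed members, the mean of all reference vectors differs from the mean of the live ones by at most $g\Delta/(\ell+g)$. By the triangle inequality, this group increases the sum by at most $g\Delta$. The final sum is therefore at most $f\Delta$, and at most $f/\varepsilon$ of its terms exceed $\varepsilon\Delta$.

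*Part 2.* Aborts do not affect the occupied set. Because the order is uniform, the expected new value in a cell is the mean of its group, whether or not the group aborts. Thus $\mathbb E\nu^t$, as a function of the cell, evolves as in a run without aborts.

Let $D_t(\nu)$ be the production of round $t$ from $\nu$ when no group aborts. It is the divergence of $\nu$ from its groupwise average, so it is convex in $\nu$. The expected production of round $t$ is therefore at least
$$(1-\zeta)\,\mathbb ED_t(\nu^{t-1})\ge(1-\zeta)\,D_t(\mathbb E\nu^{t-1}).$$
Summing over $t\le2d$ and applying Theorem 3.2 completes the proof. ∎
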